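# Optimal evaluation budgets for finite-sum monotone inclusions with heterogeneous Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents seeks a zero of $\sum_i(A_i+B_i)$, where $A_i$ is maximally monotone and $B_i$ is monotone and $L_i$-Lipschitz. Agent $i$ may evaluate $B_i$ only $n_i\ge2$ times. Resolvents and communication are not counted, and the dimension is unrestricted. We determine, up to universal constants, the smallest restricted gap that can be guaranteed on a ball of radius $R$. For deterministic algorithms it is $R^2$ times the $\ell^1$ norm of $(L_i/n_i)_i$. For randomised algorithms, with budgets and gap measured in expectation, it is $R^2$ times the $\ell^2$ norm. The lower bounds use bilinear min-max problems and need no span assumption. Hence, for small $\varepsilon$, the optimal total number of evaluations has order $(\sum_iL_i^{1/2})^2R^2/\varepsilon$ without randomisation and $(\sum_iL_i^{2/3})^{3/2}R^2/\varepsilon$ with it. The same quantities give the optimal linear rates for sufficiently ill-conditioned problems with a single, strongly monotone, set-valued operator.

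## 1 Introduction

Fix a real Hilbert space $\mathcal H$. We study $N$ agents that jointly solve
$$\text{find } z\in\mathcal H \text{ such that } 0\in\sum_{i=1}^N(A_i+B_i)(z). \tag{1}$$
Agent $i$ owns a maximally monotone operator $A_i$, accessed through its resolvent, and a monotone $L_i$-Lipschitz operator $B_i$, accessed through forward evaluations. The main example is a convex-concave min-max problem with coupling function $\sum_ig_i(u,v)$, for which $B_i=(\nabla_ug_i,-\nabla_vg_i)$.

Tam, Timms and Zhang [16] gave a decentralised algorithm for (1) in which agent $i$ picks its own step size $\alpha_i<1/(8L_i)$, whatever the communication graph. In their algorithm, as in the related methods [11, 14], all agents evaluate their operators equally often. An agent with a small Lipschitz constant therefore takes longer steps but does no less work. In this paper we ask how many evaluations each agent needs.

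Let $R$ bound the distance from the starting point to a solution, and let $\varepsilon$ be the target gap. To our knowledge, earlier results fall short of an answer in three ways.

1. *Sliding loses a factor exponential in $N$.* Sliding methods [9] use nested loops to evaluate different summands at different frequencies. Recursive versions for $N$ operators appear in [8, 13], and the guarantee in [8] deteriorates by a constant factor at each level. Zhang and Jaillet [20] avoid nesting in the case of bilinear coupling with separable dual blocks. Separate oracle costs for agents that own blocks of variables are studied in [10].

2. *The best randomised bounds are incomparable.* In terms of the constants $L_i$, Alacaoglu and Malitsky [1] need $O(N+\sqrt N\sum_iL_i\,R^2/\varepsilon)$ evaluations. Diakonikolas [5] needs $O(N+(\sum_i\sqrt{L_i})^2R^2/\varepsilon)$.

3. *The lower bounds do not match, even for equal constants.* When $L_i=L/N$, the known randomised lower bound is $\Omega(N+LR^2/\varepsilon)$ [6, 19]. Its main term is a factor $\sqrt N$ below that of [1]. The optimality results in [6, 22] concern the larger class of mean-square Lipschitz families.

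We close all three gaps. Suppose that agent $i$ has a budget of $n_i\ge2$ evaluations. Theorem 6.1 shows that the best achievable gap is, up to universal constants,
$$R^2\sum_{i}\frac{L_i}{n_i}\quad\text{(deterministic)},\qquad R^2\Big(\sum_i\frac{L_i^2}{n_i^2}\Big)^{1/2}\quad\text{(randomised, in expectation)}. \tag{2}$$
For small $\varepsilon$, Corollary 6.2 then gives the optimal total number of evaluations:
$$\Big(\sum_iL_i^{1/2}\Big)^2\frac{R^2}{\varepsilon}\quad\text{(deterministic)},\qquad\Big(\sum_iL_i^{2/3}\Big)^{3/2}\frac{R^2}{\varepsilon}\quad\text{(randomised)}. \tag{3}$$
Thus, for monotone summands, the bound of [5] can be reached without randomisation. The randomised bound in (3) is never worse than either bound in item 2. For $L_i=i^{-3/2}$ it replaces their factor $\sqrt N$ by $(\log N)^{3/2}$. For equal constants it shows that the factor $\sqrt N$ in item 3 is necessary.

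Only forward evaluations are counted. The upper bounds therefore hold on every connected graph, and the lower bounds hold even with a central coordinator. The hard instances have finite but large dimension, which in the randomised case is exponential in the budgets.

Most of the work lies in the lower bounds. For randomised algorithms, we replace the usual chain of coordinates [12] by a weighted tree of words. An algorithm can reach only those words that are subsequences of its list of queried agents. For deterministic algorithms, an adversary assigns a chain to one class of frequently queried agents. It then uses each less frequently queried class to shrink the solution on the stretches of the chain that this class failed to inspect.

Section 2 fixes the model, and Section 3 gives the two algorithms. Sections 4 and 5 prove the randomised and deterministic lower bounds. Section 6 combines these results, and Section 7 concludes.

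## 2 Notation and preliminaries

We write $J_A=(I+A)^{-1}$ and $B=\sum_iB_i$. All $L_i$ are positive, and the starting point is $0$. The letters $c$ and $C$ denote positive universal constants, and $f\asymp g$ means $cg\le f\le Cg$. Given budgets $n_i$, we put
$$w=(w_1,\dots,w_N),\qquad w_i=L_i/n_i.$$

### 2.1 Gap functions and algorithms

Fix $R,\Gamma>0$. A *test point* is a tuple $(u,a_1,\dots,a_N)$ with $\|u\|\le R$, $a_i\in A_i(u)$ and $\sum_i\|a_i\|^2\le\Gamma^2$. The restricted gap is
$$\operatorname{gap}(x)=\sup_{\text{test points}}\Big\langle\sum_ia_i+B(u),\,x-u\Big\rangle .$$
An instance is *admissible* if some test point satisfies $\sum_ia_i+B(u)=0$. The gap is then nonnegative and vanishes at solutions. None of our bounds on evaluations depends on $\Gamma$.

An *algorithm* knows $\mathcal H$ and all the constants. It repeatedly chooses an agent $i$ and a point $z$, and receives $B_i(z)$. In between, it may evaluate finitely many resolvents. Its choices and its output are arbitrary functions of the earlier answers. For a *randomised* algorithm they are measurable functions of the answers and a random seed.

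Let $\hat n_i$ be the number of evaluations of $B_i$ actually made. The algorithm *has budgets* $n_i$ if $\mathbb E\,\hat n_i\le n_i$ for every $i$ and every instance. Our lower bounds need only the weaker, pooled condition
$$\mathbb E\sum_iw_i^q\,\frac{\hat n_i}{n_i}\le\sum_iw_i^q. \tag{4}$$
Here and below, $q=1$ for deterministic algorithms and $q=2$ for randomised ones.

### 2.2 Two elementary lemmas

We design algorithms for the problem
$$0\in A(z)+\sum_iB_i(z) \tag{5}$$
with a single maximally monotone operator $A$. Its gap is
$$G_R(x)=\sup\{\langle a+B(u),x-u\rangle:\|u\|\le R,\ a\in A(u)\}.$$
A standard primal-dual reformulation reduces (1) to (5).

**Lemma 2.1.** Put $\kappa=\Gamma/R$. For $z=(x,v_1,\dots,v_N)\in\mathcal H^{N+1}$, define
$$\tilde A(z)=\{0\}\times\prod_i\kappa A_i^{-1}(\kappa v_i),\qquad \tilde B_0(z)=\kappa\Big(\sum_iv_i,-x,\dots,-x\Big),\qquad \tilde B_i(z)=(B_i(x),0,\dots,0).$$
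These operators form an instance of (5), with $L_0=\kappa\sqrt N$, and $\operatorname{gap}(x)\le G_{\sqrt2R}(z)$.

*Proof.* The operator $\tilde A$ is maximally monotone, and $\tilde B_0$ is skew with norm $\kappa\sqrt N$. Given a test point, put $\tilde u=(u,a_1/\kappa,\dots,a_N/\kappa)$ and $\tilde a=(0,\kappa u,\dots,\kappa u)\in\tilde A(\tilde u)$. Then $\|\tilde u\|^2\le2R^2$ and
$$\tilde a+\sum_{i=0}^N\tilde B_i(\tilde u)=\Big(\sum_ia_i+B(u),0,\dots,0\Big).\qquad\square$$

By Moreau's identity, a resolvent of $\tilde A$ requires one resolvent of each $A_i$. Evaluating $\tilde B_0$ requires only communication, so its budget $n_0$ may be as large as we like.

**Lemma 2.2.** Suppose that $A_i=0$ for all $i$ and $B(z)=S(z-z^*)$, where $S$ is skew and $\|z^*\|\le R/2$. Then $\operatorname{gap}(x)\ge\frac R2\|B(x)\|$.

*Proof.* For $u=z^*+v$ with $\|v\|\le R/2$, skewness gives $\langle B(u),x-u\rangle=-\langle v,B(x)\rangle$. Maximise over $v$. $\square$

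## 3 Two forward-backward-type algorithms

Throughout this section, the budgets $n_i\ge2$ are integers.

### 3.1 A deterministic algorithm

Each agent performs Tseng's forward-backward-forward step [17] with step size $1/L_i$, on its own clock. Averaging over an agent's period and keeping one proximal term per agent are ideas that also appear in [20].

> **Algorithm 1.** Put $k_i=\lceil n_i/2\rceil$, $L=\sum_iL_i$ and $y_i=0$. Agent $i$ divides the time interval $[0,1)$ into $k_i$ equal periods and keeps $y_i$ fixed during each period.
>
> 1. At time $t$, set $x(t)=J_{A/L}\big(\frac1L\sum_i(L_iy_i-B_i(y_i))\big)$.
> 2. When one of its periods, other than the last, ends, agent $i$ forms the mean $X$ of $x(t)$ over that period. It replaces $y_i$ by $y_i^+=X-(B_i(X)-B_i(y_i))/L_i$.
> 3. Output $\bar x=\int_0^1x(t)\,dt$.

The path $x(t)$ is piecewise constant with at most $\sum_ik_i$ pieces. Agent $i$ makes $2k_i-1\le n_i$ evaluations.

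**Theorem 3.1.** Let $A$ be $\mu$-strongly monotone, where $\mu\ge0$. For all $u$ and all $a\in A(u)$, Algorithm 1 satisfies
$$\langle a+B(u),\bar x-u\rangle+\mu\|\bar x-u\|^2\le\|w\|_1\|u\|^2 .$$

*Proof.* Put $g_i(t)=B_i(y_i)+L_i(x(t)-y_i)$, so that $-\sum_ig_i(t)\in A(x(t))$. Consider a period $P$ of agent $i$. Define $X$ and $y_i^+$ as in step 2, even if $P$ is the last period. By Jensen's inequality,
$$k_i\int_P\langle g_i(t),x(t)-u\rangle\,dt\ \ge\ \langle B_i(y_i)+L_i(X-y_i),X-u\rangle=\langle B_i(X),X-u\rangle+L_i\langle y_i^+-y_i,X-u\rangle .$$
Monotonicity gives $\langle B_i(X),X-u\rangle\ge\langle B_i(u),X-u\rangle$. Moreover,
$$2\langle y_i^+-y_i,X-u\rangle=\|y_i^+-u\|^2-\|y_i-u\|^2+\|X-y_i\|^2-\|X-y_i^+\|^2,$$
and $\|X-y_i^+\|\le\|X-y_i\|$ by Lipschitz continuity. Summing over the periods yields
$$\int_0^1\langle g_i(t),x(t)-u\rangle\,dt\ge\langle B_i(u),\bar x-u\rangle-\frac{L_i}{2k_i}\|u\|^2 .$$
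By strong monotonicity of $A$ and Jensen's inequality, the sum over $i$ of the left-hand sides is at most $-\langle a,\bar x-u\rangle-\mu\|\bar x-u\|^2$. Since $2k_i\ge n_i$, the result follows. $\square$

### 3.2 A randomised algorithm

The second algorithm stores one past evaluation per agent, as in SAGA [4, 15]. It pulls the iterate towards the stored points, as in the momentum schemes of [1, 2, 21]. The choice of the weights $\kappa_i$ produces the $\ell^2$ norm in (2).

> **Algorithm 2.** Put $T=\sum_i(n_i-1)$, $p_i=(n_i-1)/T$, $\gamma=(\sum_iL_i^2/p_i^2)^{-1/2}$ and $\kappa_i=2\gamma L_i^2/p_i$. Set $z^0=y_1^0=\dots=y_N^0=0$. For $t=0,\dots,T-1$:
>
> 1. Using one resolvent of $A$, find $x^t$ and $a^t\in A(x^t)$ with
> $$a^t+\sum_jB_j(y_j^t)+\frac{x^t-z^t}{\gamma}+\sum_j\kappa_j(x^t-y_j^t)=0 .$$
> 2. Draw $i$ with probability $p_i$, and put $\delta^t=(B_i(x^t)-B_i(y_i^t))/p_i$.
> 3. Set $z^{t+1}=x^t-\gamma\delta^t$, $y_i^{t+1}=x^t$, and $y_j^{t+1}=y_j^t$ for $j\ne i$.
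>
> Output $\bar x=\frac1T\sum_tx^t$.

Agent $i$ makes $1+Tp_i=n_i$ evaluations in expectation.

**Theorem 3.2.** Algorithm 2 satisfies $\mathbb E\,G_R(\bar x)\le12R^2\|w\|_2$. If $A$ is $\mu$-strongly monotone and $z^*$ solves (5), then $\mu\,\mathbb E\|\bar x-z^*\|^2\le3\|w\|_2\|z^*\|^2$.

*Proof.* Let $\mathbb E_t$ denote expectation over the index $i$ drawn at step $t$. Define
$$\Phi_t(u)=\frac{\|z^t-u\|^2}{2\gamma}+\sum_j\frac{\kappa_j}{2p_j}\|y_j^t-u\|^2,\qquad D_t=\sum_j\frac{L_j^2}{p_j}\|x^t-y_j^t\|^2,$$
$$\varphi_t(u)=\langle\delta^t,x^t-u\rangle+\frac{\kappa_i}{2p_i}\big(\|y_i^t-u\|^2-\|x^t-u\|^2\big).$$
Steps 1 and 3 give, respectively,
$$\Big\langle a^t+\sum_jB_j(y_j^t),x^t-u\Big\rangle\le\frac{\|z^t-u\|^2-\|x^t-u\|^2}{2\gamma}+\sum_j\frac{\kappa_j}2\big(\|y_j^t-u\|^2-\|x^t-u\|^2\big)-\gamma D_t,$$
$$\langle\delta^t,x^t-u\rangle=\frac{\|x^t-u\|^2-\|z^{t+1}-u\|^2}{2\gamma}+\frac\gamma2\|\delta^t\|^2 .$$
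Add these and use $\mathbb E_t\delta^t=B(x^t)-\sum_jB_j(y_j^t)$ to obtain
$$\langle a^t+B(x^t),x^t-u\rangle\le\Phi_t(u)-\Phi_{t+1}(u)+\frac\gamma2\|\delta^t\|^2-\gamma D_t+\mathbb E_t\varphi_t(u)-\varphi_t(u). \tag{6}$$
We have $\Phi_0(u)=3\|u\|^2/(2\gamma)$, $\mathbb E_t\|\delta^t\|^2\le D_t$ and $1/(\gamma T)\le2\|w\|_2$. The second claim follows by putting $u=z^*$, summing over $t$ and taking expectations.

For the first claim, note that $\varphi_t$ is affine in $u$, with gradient $\eta^t=-\delta^t+\kappa_i(x^t-y_i^t)/p_i$. Since $\gamma\le p_i/L_i$, we have $\kappa_i\le2L_i$, and hence $\mathbb E_t\|\eta^t\|^2\le9D_t$. Put $D=\mathbb E\sum_tD_t$. Orthogonality of martingale differences gives
$$\mathbb E\Big\|\sum_t(\eta^t-\mathbb E_t\eta^t)\Big\|\le3\sqrt D .$$
By monotonicity, the left-hand side of (6) is at least $\langle a+B(u),x^t-u\rangle$ for $a\in A(u)$. Sum over $t$, take the supremum over $(u,a)$, and then take expectations. This gives
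$$T\,\mathbb E\,G_R(\bar x)\le\frac{3R^2}{2\gamma}+3R\sqrt D-\frac\gamma2D\le\frac{6R^2}{\gamma}.\qquad\square$$

*Remark 3.3.* The proof of Theorem 3.2 uses monotonicity of the sum $B$ only. Both algorithms interact with the agents through sums and broadcasts, which can be performed along a spanning tree of any connected graph. No step size depends on the graph.

## 4 A lower bound for randomised algorithms

In Sections 4 and 5 the budgets $n_i\ge1$ are real numbers. We first bound how much of a random word fits into a given list of agents. The counting resembles lower bounds for the age of information in scheduling [7].

**Lemma 4.1.** Let $\sigma=(i_1,\dots,i_Q)$ contain each letter $i$ exactly $\hat n_i$ times. Draw an infinite word with independent letters of law $(\rho_i)$. Let $X$ be the length of its longest prefix that is a subsequence of $\sigma$. Then
$$1+\mathbb EX\le2\Big(\sum_i\frac{\rho_i}{\hat n_i+1}\Big)^{-1}.$$

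*Proof.* Match the word greedily. Draw its first letter at time $0$, and draw the next letter at time $t$ whenever $i_t$ equals the letter currently held. Let $\Delta_t$ be the probability that a letter is drawn at time $t$. Then $\Sigma:=\sum_{t=0}^Q\Delta_t=1+\mathbb EX$.

For each $i$, cut $\{0,\dots,Q\}$ immediately before every $t$ with $i_t=i$. This produces $\hat n_i+1$ intervals, which we call $i$-intervals. The letter held after time $t$ equals $i$ and was drawn at time $t'\le t$ with probability $\rho_i\Delta_{t'}$ if $t'$ and $t$ lie in the same $i$-interval, and with probability zero otherwise. For fixed $t$, these probabilities sum to one over $i$ and $t'$.

Multiplying this identity by $\Delta_t$ and summing over $t$ gives
$$\Sigma=\sum_i\rho_i\sum_{i\text{-intervals }I}\ \sum_{\substack{t',t\in I\\ t'\le t}}\Delta_{t'}\Delta_t\ \ge\ \sum_i\frac{\rho_i}2\sum_I\Big(\sum_{t\in I}\Delta_t\Big)^2\ \ge\ \frac{\Sigma^2}2\sum_i\frac{\rho_i}{\hat n_i+1}.$$
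The last step is the Cauchy–Schwarz inequality. $\square$

The next lemma removes the need for a span assumption. A related use of rotation invariance, for a single matrix, appears in [3].

Let $S_1,\dots,S_N$ be linear maps on a Euclidean space $E$ of dimension $d$, and let $b\in E$. For finite lists $\sigma$ of agents, define
$$\mathcal K(\varnothing)=\mathbb Rb,\qquad\mathcal K(\sigma i)=\mathcal K(\sigma)+S_i\mathcal K(\sigma).$$

**Lemma 4.2.** Let $Q$ be a positive integer and put $P=8d(Q+1)$. Let $U:E\otimes\mathbb R^P\to\mathbb R^{dP}$ be a uniformly random linear isometry, and set
$$B_i(z)=U(S_i\otimes I)U^{-1}z+U(b\otimes e_1)/N .$$
For any algorithm, the following holds with probability at least $3/4$. If the algorithm outputs $x$ after at most $Q$ evaluations, made at the list of agents $\sigma$, then for every $\xi\in E$ and every linear map $T$ on $E$,
$$\|(T\otimes I)(U^{-1}x-\xi\otimes e_1)\|\ge\tfrac12\min_{v\in\mathcal K(\sigma)}\|T(v-\xi)\| .$$

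*Proof.* Fix the seed. We sample $U$ gradually, maintaining a subspace $Z\subset E\otimes\mathbb R^P$ on which $U$ has been revealed. The image $UZ$ will contain all queries and answers so far. Conditionally on what has been revealed, $U$ is uniform among the isometries extending its restriction to $Z$. Initially $Z=\mathbb R(b\otimes e_1)$.

Let $g_1,\dots,g_{Q+1}$ be independent standard Gaussian vectors in $E\otimes\mathbb R^P$. Suppose that the $t$-th query $z$ has a nonzero component orthogonal to $UZ$. The preimage of this component has a uniformly random direction in $Z^\perp$. We take that direction from the projection of $g_t$ onto $Z^\perp$, and add it to $Z$. The vector $U^{-1}z$ is now known. We add $(S_i\otimes I)U^{-1}z$ to $Z$ and reveal $U$ on it, which determines the answer. The output is treated as one further query, without an answer.

View each $g_t$ as a $d\times P$ matrix, and let $Y\subset\mathbb R^P$ be the span of all their rows. The space $E\otimes Y$ contains every $g_t$ and is invariant under every $S_i\otimes I$. By induction on the queries,
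$$U^{-1}x\in v\otimes e_1+E\otimes Y\quad\text{for some }v\in\mathcal K(\sigma).$$

The law of $Y$ is rotation invariant and $\dim Y\le P/8$. Hence the squared norm of the projection of $e_1$ onto $Y$ has mean at most $1/8$. By Markov's inequality, with probability at least $3/4$ there is a unit vector $e\perp Y$ with $\langle e,e_1\rangle\ge1/2$. Pairing the second tensor factor with $e$ does not increase norms. It sends $(T\otimes I)(U^{-1}x-\xi\otimes e_1)$ to $\langle e,e_1\rangle\,T(v-\xi)$. $\square$

**Theorem 4.3.** Let a randomised algorithm satisfy (4) with $q=2$, and denote its output by $x$.

(i) There is an admissible finite-dimensional bilinear instance, with $A_i=0$, on which $\mathbb E\operatorname{gap}(x)\ge cR^2\|w\|_2$.

(ii) Let $\mu>0$ and suppose that $\lambda=\mu/\|w\|_2\le\min_in_i/8$. There is an instance of (5), with $A=\mu I$ and solution $z^*\neq0$, on which $\mathbb E\|x-z^*\|^2\ge ce^{-C\lambda}\|z^*\|^2$.

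*Proof.* **Step 1: random words.** Define
$$\vartheta_i=\frac{w_i^2}{\|w\|_2^2},\qquad\bar n=\sum_i\vartheta_in_i,\qquad\rho_i=\frac{\vartheta_in_i}{\bar n},\qquad k=\lceil12\bar n\rceil-1 .$$
Call a run *short* if $\sum_i\vartheta_i\hat n_i/n_i\le2$. By (4), a run is short with probability at least $1/2$. A short run makes at most $Q=\lceil2\max_i(n_i/\vartheta_i)\rceil$ evaluations. By Jensen's inequality, it also satisfies
$$\sum_i\frac{\rho_i}{\hat n_i+1}\ge\frac1{\bar n}\Big(\sum_i\vartheta_i\frac{\hat n_i+1}{n_i}\Big)^{-1}\ge\frac1{3\bar n}.$$
Fix the list of agents $\sigma$ of a short run. Let $\mathcal E$ be the event that a $\rho$-random word of length $k$ is not a subsequence of $\sigma$. Lemma 4.1 and Markov's inequality give
$$\mathbb P(\mathcal E)\ge1-\frac{6\bar n}{k+1}\ge\frac12. \tag{7}$$

**Step 2: the tree.** Let $E$ have an orthonormal basis $(e_\omega)$ indexed by the words $\omega$ over $\{1,\dots,N\}$ of length at most $2k+1$. Let $\pi(\omega)$ be the product of $\rho_i$ over the letters of $\omega$. Set
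$$m(\varnothing)=\frac2{\bar n\|w\|_2},\qquad m(\omega i)=\frac2{\|w\|_2}\Big(\frac1{\bar n}+\frac1{n_i}\Big),\qquad\xi_\omega=\sqrt{\pi(\omega)m(\omega)}.$$
Since $\sum_i\rho_i/n_i=1/\bar n$, the mean of $m$ on each level of the tree is at most $4/(\bar n\|w\|_2)$. As $k+1\le13\bar n$, it follows that $\|\xi\|^2\le104/\|w\|_2$.

Define $T_ie_\omega=\frac{\pi(\omega i)}{\xi_\omega\xi_{\omega i}}e_{\omega i}$, with $T_ie_\omega=0$ at the leaves. The square of this coefficient is at most
$$\frac{\rho_i}{m(\omega)m(\omega i)}\le\frac{\rho_i\bar nn_i\|w\|_2^2}{4}=\frac{L_i^2}4. \tag{8}$$
Hence $S_i=T_i-T_i^\top$ is skew and $\|S_i\|\le L_i$. It couples only words of opposite parity, so it is the saddle operator of a bilinear function.

Put $S=\sum_iS_i$ and $b=e_\varnothing/\xi_\varnothing$. By induction, vectors in $\mathcal K(\sigma)$ are supported on subsequences of $\sigma$. For any function $\phi$ on words,
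$$\big(S(\phi\xi)\big)_\omega=\frac1{\xi_\omega}\Big(\pi(\omega)\phi(\omega^-)-\sum_i\pi(\omega i)\phi(\omega i)\Big), \tag{9}$$
where $\omega^-$ is the parent of $\omega$. The first term is absent at the root, and the second is absent at the leaves.

Let $\xi^{\rm o}$ and $\xi^{\rm e}$ be the restrictions of $\xi$ to words of odd and even length. Then (9) gives $S\xi^{\rm o}+b=0$.

**Step 3: proof of (i).** Put $\phi=0$ on words of odd length. For $|\omega|=2j$, put
$$\phi(\omega)=\mathbb P\big(\mathcal E\mid\text{the random word begins with }\omega_2\omega_4\cdots\omega_{2j}\big)\big/\mathbb P(\mathcal E).$$
Let $\zeta=\phi\xi$. By (9) and the tower property, $S\zeta$ is supported on the leaves. If a leaf $\omega$ is a subsequence of $\sigma$, then so is $\omega_2\omega_4\cdots\omega_{2k}$, and therefore $\phi(\omega^-)=0$. Thus $S\zeta\perp\mathcal K(\sigma)$, and
$$\langle\zeta,Sv+b\rangle=\phi(\varnothing)=1\quad\text{for all }v\in\mathcal K(\sigma).$$
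By (7), $\|\zeta\|\le2\|\xi^{\rm e}\|$. Consequently,
$$\|S(v-\xi^{\rm o})\|\ge\frac1{2\|\xi^{\rm e}\|}\ge\frac{\|\xi^{\rm o}\|}{\|\xi\|^2}\ge\frac{\|w\|_2\|\xi^{\rm o}\|}{104}.$$

Rescale $b$ so that the solution has norm $R/2$, and apply Lemma 4.2 with $T=S$. With probability at least $1/4$, the run is short and $\|B(x)\|\ge R\|w\|_2/416$. The gap is always nonnegative. Lemma 2.2 therefore proves (i) on average over $U$, and hence for some $U$.

**Step 4: proof of (ii).** Use the tree of depth $k$. The hypothesis gives $\mu m(\omega)\le1/2$. Increase $m(\omega)$ to $1/\mu$ at the leaves, and redefine
$$\pi(\varnothing)=1,\qquad\pi(\omega i)=\rho_i\,\pi(\omega)\,(1-\mu m(\omega)).$$
Define $\xi$, $S_i$ and $b$ by the same formulas as before. The bound (8) still holds, and (9) with $\phi=1$ now gives $\mu\xi-S\xi=b$. Thus $\xi$ solves (5) for $A=\mu I$ and $B_i(z)=-S_iz-b/N$. Moreover, $\mu\|\xi\|^2=\langle b,\xi\rangle=1$.

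Every $v\in\mathcal K(\sigma)$ vanishes on the leaves that belong to $\mathcal E$. Hence, for a $\rho$-random word $\omega$ of length $k$,
$$\mu\|v-\xi\|^2\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j=0}^{k-1}\big(1-\mu m(\omega_1\cdots\omega_j)\big)\Big].$$
The sum of these $k$ values of $m$ has mean at most $52/\|w\|_2$. It is therefore at most $208/\|w\|_2$ with probability at least $3/4$. Using (7) and $1-t\ge e^{-2t}$ on $[0,1/2]$, we obtain
$$\|v-\xi\|^2\ge\tfrac14e^{-416\lambda}\|\xi\|^2 .$$
Apply Lemma 4.2 with $T=I$ and conclude as in Step 3. $\square$

## 5 A lower bound for deterministic algorithms

### 5.1 Segments

Write $e_{\rm f}$ and $e_{\rm l}$ for the first and last coordinate vectors. Given an invertible square matrix $K$, put
$$V=K^{-1},\qquad\xi=Ve_{\rm f},\qquad\zeta=V^\top e_{\rm l}.$$
We call $K$ a *segment* if $e_{\rm l}^\top Ve_{\rm f}=1$ and $\|\xi\|=\|\zeta\|$. Its *mass* is $M=\|\xi\|^2$, and its *size* is $\max\{M,\|V\|\}$. The $1\times1$ matrix $(1)$ is a segment of mass and size one.

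The *concatenation* of segments $K_1,\dots,K_p$ has these matrices as diagonal blocks. In addition, for each $a<p$, it has an entry $-1$ in the first row of block $a+1$ and the last column of block $a$. By forward substitution, its inverse is block lower triangular, with
$$V_{aa}=V_a,\qquad V_{aa'}=\xi_a\zeta_{a'}^\top\quad(a>a'). \tag{10}$$
The concatenation is therefore a segment with $\xi=(\xi_a)_a$, $\zeta=(\zeta_a)_a$ and mass $M=\sum_aM_a$. Bounding the off-diagonal part in the Frobenius norm gives
$$\|V\|\le M+\max_a\|V_a\|. \tag{11}$$

The following lemma shows that a small perturbation can reduce the mass of a long concatenation.

**Lemma 5.1.** Let $K$ be a concatenation, of mass $M$, of segments whose sizes are at most $M/24$. Let $0\le\theta\le1/108$. Then there is a segment $K'$ of mass $(1-\theta)M$ with
$$\|K'-K\|\le2000\,\theta/M,\qquad\|K'^{-1}\|\le\|K^{-1}\|.$$

*Proof.* Divide the constituent segments into three consecutive parts, each of mass at least $M/4$. Let $M'$ and $M''$ be the masses of the first and third parts. Let $g$ equal $\zeta/M'$ on the first part, $0$ on the second, and $-\zeta/M''$ on the third. Then $\|g\|^2\le8/M$ and $\langle\zeta,g\rangle=0$.

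By (10),
$$(Vg)_a=\beta_a\xi_a+V_ag_a,\qquad\beta_a=\sum_{a'<a}\langle\zeta_{a'},g_{a'}\rangle\in[0,1].$$
On the second part, $Vg$ coincides with $\xi$. The vector $(V_ag_a)_a$ has norm at most $(M/24)\sqrt{8/M}\le\sqrt M/8$. Hence
$$\tfrac12\sqrt M\le\|Vg\|\le\tfrac98\sqrt M,\qquad\langle\xi,Vg\rangle\ge M/8 .$$
The unit vector $\psi=Vg/\|Vg\|$ therefore satisfies
$$\langle e_{\rm l},\psi\rangle=0,\qquad\langle\xi,\psi\rangle^2\ge M/81,\qquad\|K\psi\|\le6/M .$$
Transposing and reversing the order of the coordinates gives a unit vector $\chi$ with $\langle e_{\rm f},\chi\rangle=0$, $\langle\zeta,\chi\rangle^2\ge M/81$ and $\|K^\top\chi\|\le6/M$.

For $\gamma_1,\gamma_2\in[0,1]$, put
$$G_1=I+\gamma_1\psi\psi^\top,\qquad G_2=I+\gamma_2\chi\chi^\top,\qquad K'=G_2KG_1 .$$
Then $\|K'^{-1}\|\le\|V\|$. Since $G_1e_{\rm l}=e_{\rm l}$ and $G_2e_{\rm f}=e_{\rm f}$, we have $e_{\rm l}^\top K'^{-1}e_{\rm f}=1$, $\xi'=G_1^{-1}\xi$ and $\zeta'=G_2^{-1}\zeta$. Furthermore,
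$$\|\xi'\|^2=M-\langle\xi,\psi\rangle^2\big(1-(1+\gamma_1)^{-2}\big)\le(1-\gamma_1/108)M .$$
By continuity, some $\gamma_1\le108\theta$ gives $\|\xi'\|^2=(1-\theta)M$. Choose $\gamma_2$ in the same way for $\zeta'$. Finally,
$$K'-K=G_2K(G_1-I)+(G_2-I)K$$
has norm at most $(12\gamma_1+6\gamma_2)/M\le2000\,\theta/M$. $\square$

### 5.2 The adversary

**Theorem 5.2.** Let a deterministic algorithm satisfy (4) with $q=1$, and denote its output by $\hat z$.

(i) There is an admissible finite-dimensional bilinear instance, with $A_i=0$, on which $\operatorname{gap}(\hat z)\ge cR^2\|w\|_1$.

(ii) Let $\mu>0$ and suppose that $\lambda=\mu/\|w\|_1\le c\min_in_i$. There is an instance of (5), with $A=\mu I$ and solution $z^*\ne0$, on which $\|\hat z-z^*\|^2\ge e^{-C\lambda}\|z^*\|^2$.

*Proof.* We build the instance while the algorithm runs. If it were about to violate (4), we could stop it and complete the construction. This would give an instance on which it violates (4), so it does not happen. In particular, the number of queries is bounded in advance.

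**Step 1: classes of agents.** Put $\nu_\ell=50^{-\ell}\max_in_i$. Class $\ell$ consists of the agents with $\nu_\ell/50<n_i\le\nu_\ell$. Let $D$ be the last nonempty class. Define
$$\Lambda_\ell=\sum_{i\in\text{class }\ell}L_i,\qquad H_\ell=\sum_{i\in\text{class }\ell}L_i\hat n_i,\qquad s_\ell=\sum_{j\le\ell}\frac{\Lambda_j}{\nu_j},\qquad s=s_D .$$
Then (4) implies
$$\sum_\ell H_\ell/\nu_\ell^2\le\|w\|_1\le50s. \tag{12}$$
Let $\ell_0$ be the last class with $\Lambda_\ell/\nu_\ell\ge s_\ell/250$. It exists because class $0$ qualifies. We call class $\ell_0$ the *backbone* and write $\nu=\nu_{\ell_0}$.

Multiplying all operators by a common constant, we may assume that $\Lambda_{\ell_0}=4$. Then $4\le\nu s_{\ell_0}\le1000$. Put $n=\lceil25s\nu^2/2\rceil+1$, so that $n\le25s\nu^2$.

The adversary will choose orthonormal vectors $v_1,\dots,v_{2n+1}$ in a space of sufficiently large finite dimension. Write $y_j=\langle z,v_{2j-1}\rangle$ and $x_j=\langle z,v_{2j}\rangle$. The operators will have the form
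$$B_i(z)=\big(K_i^\top y,\ \tau e_{\rm f}/N-K_ix\big)$$
in the coordinates $(x,y)$, with no other components. Here $K_i$ is an $n\times n$ matrix and $\tau>0$ is fixed in advance. Agents in the classes $\ell<\ell_0$ receive $K_i=0$.

**Step 2: the backbone.** This step adapts the adversary of Woodworth and Srebro [18]. The backbone matrices will sum to the concatenation of $n$ copies of $(1)$, which is bidiagonal. Its $r$-th nonzero entry along the chain couples $v_r$ with $v_{r+1}$. We call this entry *link $r$*.

The run is divided into phases. At the start of phase $r$, the vectors $v_1,\dots,v_r$ have been chosen. The phase is closed by the query that first brings the total Lipschitz constant of the distinct backbone agents queried in that phase above $2$. At that moment, $v_{r+1}$ is chosen orthogonal to all queries so far, including the closing one.

Link $r$ is shared, in proportion to $L_i$, among the backbone agents not queried in phase $r$. The closing query is not counted for this purpose. The constants of these agents total at least $2$, so each share has modulus at most $L_i/2$. Since $K_i$ is bidiagonal, $\|K_i\|\le L_i$.

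By (12), at most $H_{\ell_0}/2\le2n-2$ phases are closed. When the algorithm stops, choose the remaining vectors orthogonal to all queries and to $\hat z$. In particular,
$$\hat z\perp v_{2n},\ v_{2n+1}. \tag{13}$$

**Step 3: the later classes.** Say that a query in phase $r$ *hits* the index $\lceil r/2\rceil$. Define
$$m_\ell=\frac{8000}{\nu_\ell s_\ell}\quad(\ell\ge\ell_0),\qquad\theta_\ell=1-\frac{s_{\ell-1}^2}{s_\ell^2}\quad(\ell>\ell_0).$$
The choice of $\ell_0$ gives $m_{\ell_0}\ge8$ and, for $\ell>\ell_0$,
$$m_\ell\ge48\,m_{\ell-1},\qquad\theta_\ell\le\frac{2\Lambda_\ell}{\nu_\ell s_\ell}\le\frac1{125}. \tag{14}$$

We construct a sequence of *level-$\ell$ segments*, each of size at most $2m_\ell$. At level $\ell_0$ these are the $n$ copies of $(1)$. For $\ell>\ell_0$, proceed as follows.

- Scan the level-$(\ell-1)$ segments from left to right. Close a *group* as soon as its mass reaches $m_\ell$. At most one incomplete group remains.
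- Call a complete group *good* if the class-$\ell$ agents whose queries never hit one of its indices have total Lipschitz constant at least $\Lambda_\ell/2$.
- Apply Lemma 5.1, with $\theta=\theta_\ell$, to the concatenation of each good group. Share the perturbation among those agents in proportion to $L_i$.

The lemma applies because the constituents have size at most $2m_{\ell-1}\le m_\ell/24$. If class $\ell$ is empty, then $\theta_\ell=0$ and nothing is perturbed.

By (14), each perturbation has norm at most $2000\,\theta_\ell/m_\ell\le\Lambda_\ell/2$. The matrix $K_i$ of a class-$\ell$ agent is thus block diagonal, with $\|K_i\|\le L_i$.

The groups, perturbed or not, are the level-$\ell$ segments. By (11), their sizes are at most $m_\ell+4m_{\ell-1}\le2m_\ell$. At the end, $K=\sum_iK_i$ is the concatenation of the level-$D$ segments.

**Step 4: consistency.** We check that each query can be answered when it is made. A query in phase $r$ is orthogonal to $v_{r+1},v_{r+2},\dots$.

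Suppose that it is addressed to a backbone agent. The links before $r$ are already assigned, and those after $r$ annihilate the query. The agent has no share of link $r$ unless the query closes the phase. In that case both the share and $v_{r+1}$ are determined.

Suppose instead that it is addressed to an agent of class $\ell>\ell_0$, and that it hits the index $j$. The groups entirely to the left of $j$, and their perturbations, depend only on closed phases. The agent receives no share of the group containing $j$. The perturbations of the groups to the right of $j$ annihilate the query.

**Step 5: the final mass.** Let $M_\ell$ be the total mass at level $\ell$, so that $M_{\ell_0}=n$. Suppose that $\ell>\ell_0$ and $\Lambda_\ell>0$. Each query hits one group, so at most $2H_\ell/\Lambda_\ell$ complete groups fail to be good. Including the incomplete group, the unperturbed mass is at most $m_\ell(4H_\ell/\Lambda_\ell+1)$. Hence
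$$M_\ell\le(1-\theta_\ell)M_{\ell-1}+\theta_\ell m_\ell(4H_\ell/\Lambda_\ell+1).$$
Multiplying by $s_\ell^2$ and using (14) gives
$$s_\ell^2M_\ell\le s_{\ell-1}^2M_{\ell-1}+16000\,\frac{4H_\ell+\Lambda_\ell}{\nu_\ell^2}.$$
This inequality also holds for empty classes.

Now sum over $\ell$. We have $s_{\ell_0}^2n\le2.5\cdot10^7s$, and $\sum_\ell\Lambda_\ell/\nu_\ell^2\le s$ because $\nu_\ell\ge1$. Together with (12), this gives
$$M_D\le M^*:=3\cdot10^7/s\le C/\|w\|_1. \tag{15}$$

**Step 6: proof of (i).** Take $\tau=R/(2\sqrt{M^*})$, and let $\xi,\zeta$ belong to the segment $K$. The point $(x,y)=(\tau\xi,0)$ is a zero of $B$ with norm at most $R/2$. By (13), the coordinates $\hat x$ of $\hat z$ satisfy
$$\langle\zeta,\tau e_{\rm f}-K\hat x\rangle=\tau-\hat x_n=\tau .$$
Thus $\|B(\hat z)\|\ge\tau/\|\zeta\|\ge R/(2M^*)$. Lemma 2.2 and (15) prove (i).

**Step 7: proof of (ii).** We have $2\mu m_D\le8\cdot10^5\lambda/\min_in_i$, which is at most $1/3$ if $c$ is small enough. Hence $\mu\le1$, and every level-$D$ segment has mass at most $1/(3\mu)$.

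Take $\tau=1$. Append to $K$ a row with the single entry $-\sqrt\mu$ in column $n$. Assign it to the backbone as link $2n$, which changes no answer. Write the solution of $\mu z+B(z)=0$ as $z^*=(x,-y)$. Then
$$Kx=e_{\rm f}-\mu y,\qquad K^\top y=\mu x,\qquad\mu\|z^*\|^2=y_1,\qquad\sqrt\mu\,y_{n+1}=x_n .$$

Consider a level-$D$ segment with index set $J$ and data $V,\xi,\zeta,M$. Let $\alpha$ be the entry of $x$ preceding $J$, with $\alpha=1$ for the first segment. Let $\beta$ be the entry of $y$ following $J$, with $\beta=\sqrt\mu\,y_{n+1}$ for the last segment. The equations on $J$ read
$$x_J=\alpha\xi-\mu Vy_J,\qquad y_J=\beta\zeta+\mu V^\top x_J .$$
The matrix of this system is the identity plus a skew matrix. Therefore $\|(x_J,y_J)\|\le\sqrt M(|\alpha|+|\beta|)$.

The last entry of $x_J$ is $\alpha'=\alpha-\mu\langle\zeta,y_J\rangle$. The first entry of $y_J$ is $\beta'=\beta+\mu\langle\xi,x_J\rangle$. Thus $\Delta=|\alpha-\alpha'|+|\beta-\beta'|$ satisfies
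$$\Delta\le\sqrt2\,\mu M\,(|\alpha'|+|\beta|+\Delta).$$
Since $\mu M\le1/3$, we get $\Delta\le3\mu M(|\alpha'|+|\beta|)$, and so
$$|\alpha|+|\beta'|\le e^{3\mu M}(|\alpha'|+|\beta|).$$
Chaining these inequalities over all segments gives $1+y_1\le2e^{3\mu M_D}|x_n|$. Finally, by (13),
$$\|\hat z-z^*\|^2\ge y_{n+1}^2=\frac{x_n^2}\mu\ge e^{-6\mu M_D}\frac{(1+y_1)^2}{4\mu}\ge e^{-6\mu M_D}\|z^*\|^2 .$$
Now (15) proves (ii). $\square$

## 6 Optimal numbers of evaluations

We now combine the upper and lower bounds. Recall that $q=1$ for deterministic algorithms and $q=2$ for randomised ones. A guarantee must hold in every dimension.

**Theorem 6.1.** Let $L_1,\dots,L_N>0$, and let $n_1,\dots,n_N\ge2$ be integer budgets.

(i) The smallest expected gap that can be guaranteed on all admissible instances of (1) is $\asymp R^2\|w\|_q$.

(ii) Consider (5) with a $\mu$-strongly monotone operator $A$, and put $\lambda=\mu/\|w\|_q$. If $C\le\lambda\le c\min_in_i$, then the smallest bound that can be guaranteed on $\mathbb E\|x-z^*\|^2/\|z^*\|^2$ lies between $e^{-C\lambda}$ and $e^{-c\lambda}$.

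*Proof.* Individual budgets imply (4), so the lower bounds follow from Theorems 4.3 and 5.2.

For the upper bound in (i), use Lemma 2.1 with $n_0$ so large that $L_0/n_0\le\|w\|_q$. Then apply Theorem 3.1 or 3.2.

For the upper bound in (ii), put $k=\lfloor\lambda/12\rfloor$. Run the relevant algorithm $k$ times with budgets $\lfloor n_i/k\rfloor\ge\max\{2,n_i/(2k)\}$, starting each run from the previous output. Each run multiplies the expected squared distance by at most $6k/\lambda\le1/2$. $\square$

Because the lower bounds use only (4), they also cover algorithms that distribute their effort adaptively. Suppose that one evaluation of $B_i$ costs $d_i>0$. Put
$$r=\frac q{q+1}\in\Big\{\frac12,\frac23\Big\},\qquad\mathcal L=\Big(\sum_i(d_iL_i)^r\Big)^{1/r}.$$

**Corollary 6.2.**

(i) With expected total cost at most $Q\ge4\sum_id_i$, the smallest expected gap that can be guaranteed on admissible instances of (1) is $\asymp\mathcal LR^2/Q$.

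(ii) Consider (5) with a $\mu$-strongly monotone operator $A$. If $\mathcal L/\mu\ge C\sum_id_i$ and $\varepsilon\le c$, then the least expected cost of guaranteeing $\mathbb E\|x-z^*\|^2\le\varepsilon\|z^*\|^2$ is $\asymp(\mathcal L/\mu)\log(1/\varepsilon)$.

*Proof.* For $Q'>0$, define $n_i$ by $d_in_i=Q'(d_iL_i/\mathcal L)^r$. Then $\sum_id_in_i=Q'$ and $\|w\|_q=\mathcal L/Q'$. Also, $w_i^q$ is proportional to $d_in_i$.

*Upper bounds.* Use the budgets $\lceil n_i\rceil+1$, whose cost is at most $Q'+2\sum_id_i$. For (i), take $Q'=Q/2$. For (ii), one run with $Q'=6\mathcal L/\mu$ halves the expected squared distance, and we restart $\lceil\log_2(1/\varepsilon)\rceil$ times.

*Lower bounds.* Let an algorithm have expected cost at most $Q$, and take $Q'=2Q$. Suppose that we give the zero operator to a set of agents for which $\sum d_in_i\le Q$. The remaining agents retain at least half of $\|w\|_q^q$, and the algorithm satisfies (4) on them.

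For (i), discard the agents with $n_i<1$. Then apply Theorem 4.3(i) or 5.2(i).

For (ii), first increase $Q$ to $\mathcal L/\mu$ if necessary, and put $\lambda_0=2\mu Q/\mathcal L$. Discard the agents with $n_i<C'\lambda_0$, where $C'$ is a large universal constant. They account for at most $C'\lambda_0\sum_id_i\le Q$. The remaining agents have $\lambda\le2\lambda_0$, so Theorem 4.3(ii) or 5.2(ii) applies and gives $\varepsilon\ge c\exp(-C\mu Q/\mathcal L)$. For small $\varepsilon$, this forces $Q>\mathcal L/\mu$, so no increase took place, and the claim follows. $\square$

*Remark 6.3.* Unit costs give (3). In the optimal allocation, agent $i$ makes a number of evaluations proportional to $L_i^{1/2}$ without randomisation and to $L_i^{2/3}$ with it.

For $L_i=L/N$, the two values of $\mathcal L$ are $NL$ and $\sqrt NL$. In particular, when $L/\mu\ge C\sqrt N$, the familiar randomised bound $O((N+\sqrt NL/\mu)\log(1/\varepsilon))$ is optimal even if every summand is individually monotone and $L/N$-Lipschitz.

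## 7 Conclusion

Heterogeneous Lipschitz constants determine how the work of solving (1) should be divided among the agents. Up to universal constants, the budgets $n_i\ge2$ that suffice for a gap of $\varepsilon$ are those with $\|(L_i/n_i)_i\|_q\le\varepsilon/R^2$. Here $q=1$ for deterministic algorithms and $q=2$ for randomised ones.

We have made no attempt to optimise the constants in the lower bounds. It remains open whether the randomised lower bound holds in polynomial dimension. It also remains open how these trade-offs change when resolvents of the $B_i$ are available, or when communication is charged together with evaluations.

## References

[1] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[2] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *J. Mach. Learn. Res.*, 2018.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

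[4] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[5] J. Diakonikolas. A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. Preprint, 2024.

[6] Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. *J. Mach. Learn. Res.*, 2024.

[7] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Trans. Netw.*, 2018.

[8] D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. Preprint, 2024.

[9] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

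[10] R. Luo, A. Rodomanov and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

[11] Y. Malitsky and M. K. Tam. A first-order algorithm for decentralised min-max problems. Preprint, 2023.

[12] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[13] N. T. Nguyen and A. Gasnikov. Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling. arXiv:2608.03846, 2026.

[14] N. Nguyen-Trung, I. Necoara and Q. Tran-Dinh. Distributed fast fixed-point algorithms for composite monotone inclusions over networks. arXiv:2609.14953, 2026.

[15] B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.

[16] M. K. Tam, L. Timms and L. Zhang. A decentralised forward-backward-type algorithm with network-independent heterogenous agent step sizes. arXiv:2512.12502, 2025.

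[17] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.

[18] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[19] G. Xie, L. Luo, Y. Lian and Z. Zhang. Lower complexity bounds for finite-sum convex-concave minimax optimization problems. ICML, 2020.

[20] J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

[21] K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li and Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. AISTATS, 2019.

[22] Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
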